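# The one-to-one pairing in Weyl-type relative perturbation bounds for rank-deficient matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a Hermitian matrix of any rank and inertia, let $E$ be Hermitian, and let $k=\|A^+E\|$. We prove that the non-zero eigenvalues of $A$ can be paired one-to-one with eigenvalues of $A+E$ so that all relative errors are at most $1.087k$. Neither $k$ nor the compression of $E$ to the null space of $A$ has to be small. The bound $k$, which is valid for non-singular $A$ when $k\le 1$, fails in general for every $k>0$. We characterise the optimal bound exactly for $k\le 0.65$ and show that it equals $k+\frac{71-17\sqrt{17}}{16}k^3+O(k^4)$ as $k\to0$. The upper bound comes from a version of Kahan's residual theorem in which each eigenvalue has its own arbitrary weight. We extend that theorem to normal matrices with a larger dimension-free constant. We also pair the non-zero singular values of a rectangular matrix when both $\|A^+E\|$ and $\|EA^+\|$ are bounded.

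**Keywords:** Eigenvalue perturbation; Rank-deficient matrices; Relative perturbation bounds; Residual bounds; Normal matrices; Singular values

**AMS subject classification:** 15A18, 15A42, 15B57, 65F15

## 1 Introduction

When a Hermitian matrix $A$ is perturbed by a Hermitian matrix $E$, Weyl's theorem gives every eigenvalue of $A$ its own partner among the eigenvalues of $A+E$, at distance at most $\|E\|$. For non-singular $A$ there is a relative counterpart [4, 15]: if $k=\|A^{-1/2}EA^{-1/2}\|\le1$, then
$$|\lambda_i(A+E)-\lambda_i(A)|\le k|\lambda_i(A)|.$$

Ma [12] considered an $n\times n$ matrix $A$ of rank $r\le n$, with non-zero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$, and obtained
$$\lambda_{n-r+i}(A+E)\le\lambda_i+k|\lambda_i|,\qquad \lambda_i(A+E)\ge\lambda_i-k|\lambda_i|. \tag{1}$$
Here $k\le1$ can be any member of a class of quantities that includes $\|(A^{1/2})^+E(A^{1/2})^+\|$ and $\|A^+E\|$.

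When $r<n$, the two inequalities in (1) concern different eigenvalues of $A+E$, and they do not imply that any eigenvalue lies near $\lambda_i$. This raises the question of whether some member of Ma's class restores the pairing. We show that $\|A^+E\|$ does, although in (1) it is never better than $\|(A^{1/2})^+E(A^{1/2})^+\|$.

For $k>0$, let $K(k)$ be the least number with the following property. For all Hermitian $A,E$ of any order with $\|A^+E\|\le k$, there is an injective map $\pi$ such that
$$|\lambda_{\pi(i)}(A+E)-\lambda_i|\le K(k)\,|\lambda_i|,\qquad i=1,\dots,r. \tag{2}$$
The non-singular case suggests that $K(k)=k$ for $k\le1$. We will prove instead that
$$k<K(k)\le\gamma k\quad\text{for all }k>0,\qquad \gamma=\frac{1+\sqrt{145}}{12}\approx1.0868,$$
and that $\gamma$ is within about one per cent of the best possible factor.

The closest absolute result is Kahan's residual theorem [9], [13, Chapter 11]. If $H$ and $M$ are Hermitian and $Q$ has orthonormal columns, it pairs the eigenvalues of $M$ with eigenvalues of $H$ to within $\|HQ-QM\|$. The inequality $K(k)>k$ shows that its literal relative analogue is false.

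Relative residual bounds have been given by Drmač [5] and Drmač and Hari [6], and for unbounded operators by Seelmann [14]. These take $M=Q^*HQ$, assume that $H$ is invertible or semi-definite, and measure the error through subspaces associated with $H$. Kahan [10] studies the related effect of deleting an off-diagonal block. In (2), the compression of $A$ to its range and the off-diagonal block are perturbed together, and nothing is known about the remaining block.

For normal matrices, Bhatia, Davis and McIntosh [1] proved a dimension-free absolute pairing bound in the 2-norm. Eisenstat and Ipsen [7] proved a relative pairing bound in the Frobenius norm.

In Section 2 we prove a residual theorem with arbitrary weights and deduce that $K(k)\le\gamma k$. We then extend it to normal matrices, with the constant $400$ in place of $\gamma$.

In Section 3 we construct $3\times3$ examples and prove that they are the worst case among matrices of all orders when $k\le0.65$. This gives the expansion of $K(k)$ at zero. We do not determine $K(k)$ for all $k$.

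In Section 4 we apply the results to singular values.

**Preliminaries.** Throughout, $\|\cdot\|$ is the 2-norm, $A^+$ is the Moore–Penrose inverse, and $X\le Y$ means that $Y-X$ is positive semi-definite. Eigenvalues are counted with multiplicity. The symbols $\lambda_j(\cdot)$ and $\sigma_j(\cdot)$ denote real eigenvalues and singular values in decreasing order. A *pairing* is an injective map $\pi:\{1,\dots,r\}\to\{1,\dots,n\}$.

For a set $S$ of indices, $Q_S$ consists of the corresponding columns of $Q$. For a diagonal matrix $M$, we write $M_S$ for the corresponding principal submatrix. If $A=V_rMV_r^*$ is a thin spectral decomposition of a normal matrix, then
$$\|EA^+\|=\|((A+E)V_r-V_rM)\,|M|^{-1}\|. \tag{3}$$
For Hermitian $A$ and $E$ this number also equals $\|A^+E\|$.

## 2 One-to-one relative bounds for eigenvalues

### 2.1 The main bound

In view of (3), we need a form of Kahan's theorem in which the columns of the residual have different scales. The scales need not be related to the eigenvalues at all. The proof below counts eigenvalues by the principle behind Lehmann's inclusion intervals [11]. It also uses the comparison of one-sided and two-sided scalings in [4, Lemma 2.2] and [12, Theorem 2.2].

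**Theorem 2.1.** *Let $H$ be Hermitian with eigenvalues $\mu_1,\dots,\mu_n$, and let $Q$ be $n\times r$ with orthonormal columns. Let $M=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ be real, and let $W=\operatorname{diag}(w_1,\dots,w_r)$ with all $w_i>0$. If*
$$\|(HQ-QM)W^{-1}\|\le1, \tag{4}$$
*then there is a pairing $\pi$ such that $|\mu_{\pi(i)}-\lambda_i|\le\gamma w_i$ for all $i$, where $\gamma=(1+\sqrt{145})/12$.*

*Proof.* We begin with two observations that will also be used later.

Let $J_1,\dots,J_r$ be any compact intervals. Call a non-empty index set $S$ a *cluster* if $\bigcup_{i\in S}J_i$ is an interval, and write this interval as $[c-\rho,c+\rho]$. The first observation is that a pairing with $\mu_{\pi(i)}\in J_i$ exists provided that
$$\|(H-cI)Q_S\|\le\rho\quad\text{for every cluster }S. \tag{5}$$
Indeed, by the Courant–Fischer theorem, (5) implies that $(H-cI)^2$ has at least $|S|$ eigenvalues not exceeding $\rho^2$. Thus $H$ has at least $|S|$ eigenvalues in $[c-\rho,c+\rho]$. An arbitrary index set $S$ splits into clusters whose intervals are disjoint, so $\bigcup_{i\in S}J_i$ always contains at least $|S|$ eigenvalues. Hall's marriage theorem [8] gives the pairing.

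The second observation estimates the norm in (5). Put $d_i=\lambda_i-c$, and let $z_i=\alpha+\beta w_i$, where $\alpha,\beta\ge0$ are not both zero. We claim that every vector $v$ indexed by $S$ satisfies
$$\|(H-cI)Q_Sv\|^2\le\sum_{i\in S}f_i|v_i|^2,\qquad f_i=d_i^2+w_i^2+w_i\Big(\frac1{z_i}+d_i^2z_i\Big). \tag{6}$$

To prove this, write $D,W,Z$ for the diagonal matrices with entries $d_i,w_i,z_i$, $i\in S$. Let $R=HQ_S-Q_SM_S$ and $F=Q_S^*R$. Then $F=Q_S^*HQ_S-M_S$ is Hermitian, and (4) gives
$$F^2\le R^*R\le W^2.$$
The Hermitian matrix $W^{-1/2}FW^{-1/2}$ is similar to the contraction $FW^{-1}$, so it is a contraction too. Hence $FW^{-1}F\le W$, and therefore
$$FZW^{-1}F=\alpha FW^{-1}F+\beta F^2\le WZ.$$
It follows that
$$2\operatorname{Re}(v^*FDv)\le v^*WZ^{-1}v+(FDv)^*ZW^{-1}(FDv)\le v^*(WZ^{-1}+D^2WZ)v.$$
Since $(H-cI)Q_S=Q_SD+R$, the left side of (6) equals $\|Dv\|^2+\|Rv\|^2+2\operatorname{Re}(v^*FDv)$. This proves (6). Note that (4) remains true when the weights are increased, so (6) may also be used with larger weights.

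Now take $J_i=[\lambda_i-\gamma w_i,\lambda_i+\gamma w_i]$ and fix a cluster $S$. Scale $H,M,W$ by a common factor so that $\rho=1$. Then $t_i=|d_i|$ satisfies $t_i+\gamma w_i\le1$ for $i\in S$. Increase these weights to $w_i=(1-t_i)/\gamma$, and choose
$$z_i=\tfrac23+\tfrac{16}3\gamma w_i=6-\tfrac{16}3t_i.$$
For $z=6-16t/3$ we have the polynomial identity
$$\frac z6-(1-tz)^2=\frac49\,t(1-t)(5-8t)^2,$$
whose right side is non-negative on $[0,1]$. Consequently
$$f_i=(t_i+w_i)^2+w_i\frac{(1-t_iz_i)^2}{z_i}\le\Big(t_i+\frac{1-t_i}\gamma\Big)^2+\frac{1-t_i}{6\gamma}.$$
The last expression is convex in $t_i\in[0,1]$. It equals $1$ at $t_i=1$, and it equals $\gamma^{-2}+(6\gamma)^{-1}=1$ at $t_i=0$. Thus $f_i\le1$ for all $i\in S$, and (6) gives (5). $\square$

**Corollary 2.1.1.** *Let $A$ be Hermitian with non-zero eigenvalues $\lambda_1,\dots,\lambda_r$, let $E$ be Hermitian, and let $k=\|A^+E\|$. Then there is a pairing $\pi$ such that*
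$$|\lambda_{\pi(i)}(A+E)-\lambda_i|\le\gamma k|\lambda_i|,\qquad i=1,\dots,r.$$

*Proof.* If $k=0$, then $EV_r=0$ and the $\lambda_i$ remain eigenvalues of $A+E$. Otherwise, use (3) and apply Theorem 2.1 with $H=A+E$, $Q=V_r$ and $W=k|M|$. $\square$

**Remark.** Let $P=(A^2)^{1/2}$ and $0<\theta<1$. The members $k_\theta=\|(P^\theta)^+E(P^{1-\theta})^+\|$ of Ma's class, which include $\|(A^{1/2})^+E(A^{1/2})^+\|$, give no pairing bound for singular $A$. For
$$A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad E=\begin{bmatrix}0&t\\t&0\end{bmatrix}$$
we have $k_\theta=0$, while the eigenvalues of $A+E$ tend to $\pm\infty$ as $t\to\infty$.

When $k<1$, the factor $\gamma$ can be removed by measuring the error relative to the larger of the two paired eigenvalues in modulus.

**Theorem 2.2.** *In the setting of Corollary 2.1.1, suppose that $k<1$, and write $\mu_j=\lambda_j(A+E)$. Then there is a pairing $\pi$ such that*
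$$|\mu_{\pi(i)}-\lambda_i|\le k\max\{|\lambda_i|,|\mu_{\pi(i)}|\},\qquad i=1,\dots,r.$$
*The factor $k$ cannot be reduced.*

*Proof.* We may assume that $k>0$. Take $H,Q,W$ as in the preceding proof, and let $J_i$ have endpoints $(1-k)\lambda_i$ and $\lambda_i/(1-k)$. It suffices to verify (5).

The $\lambda_i$ in a cluster have the same sign. Changing the signs of $A$ and $E$ if necessary, assume that they are positive, with minimum $l$ and maximum $u$. Then $c-\rho=(1-k)l$ and $c+\rho=u/(1-k)$, so
$$\tau:=c-l=\frac{u-(1-k^2)l}{2(1-k)}>\frac{u-l}{2(1-k)}.$$
The choice $z_i=1/\tau$ in (6) gives $f_i=(d_i-w_i)^2+w_i(\lambda_i-l)^2/\tau$. Since $u/(1-k)\ge(1+k)\lambda_i$, we have
$$\begin{aligned}\rho^2-(d_i-w_i)^2&=(1-k)(\lambda_i-l)\Big(\frac u{1-k}-(1-k)\lambda_i\Big)\\&\ge2(1-k)(\lambda_i-l)w_i\ \ge\ \frac{w_i(\lambda_i-l)^2}\tau.\end{aligned}$$
Hence $f_i\le\rho^2$, which proves (5). The scalar example $A=1$, $E=-k$ attains the bound. $\square$

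### 2.2 A bound for normal matrices

For complex eigenvalues, the union of discs that occurs in Hall's condition can have any shape, and a single quadratic no longer suffices to count the eigenvalues in it. We combine the use of Hall's theorem in [1] with a Whitney-type covering of this union. On each piece we apply the argument of the Davis–Kahan $\sin\Theta$ theorem [2]. We have not tried to optimise the constant.

**Theorem 2.3.** *Let $H$ be normal with eigenvalues $\mu_1,\dots,\mu_n$, let $M=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ be complex, and let $Q,W$ be as in Theorem 2.1. If (4) holds, then there is a pairing $\pi$ such that $|\mu_{\pi(i)}-\lambda_i|\le400\,w_i$ for all $i$.*

*Proof.* Fix a non-empty index set $S$. Let $\Omega$ be the union of the open discs with centres $\lambda_i$ and radii $400w_i$, $i\in S$. By Hall's theorem it suffices to show that $\Omega$ contains at least $|S|$ eigenvalues of $H$. The function $\delta(\zeta)=\operatorname{dist}(\zeta,\mathbb C\setminus\Omega)$ is 1-Lipschitz, and $\delta(\lambda_i)\ge400w_i$ for $i\in S$.

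Partition $S$ into sets $S_1,S_2,\dots$ as follows. At stage $a$, let $\zeta_a$ maximise $\delta$ among the $\lambda_i$ whose indices are still unassigned, and put $\delta_a=\delta(\zeta_a)$. Let $S_a$ consist of all unassigned $i$ with $|\lambda_i-\zeta_a|\le\delta_a/10$. Then
$$w_i\le\frac{\delta_a}{400}\quad(i\in S_a),\qquad|\zeta_a-\zeta_b|>\frac{\max\{\delta_a,\delta_b\}}{10}\quad(a\ne b). \tag{7}$$

Let $\Delta_a\subset\Omega$ be the open disc with centre $\zeta_a$ and radius $\delta_a/5$. Let $P_a$ be the spectral projector of $H$ for $\Delta_a$, and put $Q_a=Q_{S_a}$ and $Y_a=(I-P_a)Q_a$. We have
$$(H-\zeta_aI)Y_a=Y_a(M_{S_a}-\zeta_aI)+(I-P_a)(HQ_a-Q_aM_{S_a}).$$
Taking norms and using (4) and (7), we get $\frac15\|Y_a\|\le\frac1{10}\|Y_a\|+\frac1{400}$. Thus $\|Y_a\|\le1/40$.

Write $a\sim b$ if $\Delta_a$ meets $\Delta_b$, allowing $a=b$. In that case
$$|\delta_a-\delta_b|\le|\zeta_a-\zeta_b|<(\delta_a+\delta_b)/5,$$
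so $2/3<\delta_b/\delta_a<3/2$ and $|\zeta_a-\zeta_b|<\delta_a/2$. For fixed $a$, (7) now shows that the discs of radius $\delta_a/30$ about the points $\zeta_b$ with $b\sim a$ are disjoint. They lie in the disc of radius $16\delta_a/30$ about $\zeta_a$. Comparing areas, there are at most $256$ indices $b\sim a$.

For $x\in\mathbb C^S$, with blocks $x_a$ indexed by $S_a$, define $Tx=\sum_aP_aQ_ax_a$. Since $P_aP_b=0$ unless $a\sim b$,
$$\|Tx\|^2=\sum_{a\sim b}\big\langle(Q_a-Y_a)x_a,(Q_b-Y_b)x_b\big\rangle,$$
where the sum is over ordered pairs. The $Q_a$ have mutually orthogonal ranges, so the terms containing no $Y$ add up to $\|x\|^2$. The same orthogonality and the Cauchy–Schwarz inequality give
$$\Big|\sum_{a\sim b}\langle Y_ax_a,Q_bx_b\rangle\Big|\le\frac1{40}\sum_a\|x_a\|\Big(\sum_{b\sim a}\|x_b\|^2\Big)^{1/2}\le\frac{16}{40}\|x\|^2.$$
Also,
$$\Big|\sum_{a\sim b}\langle Y_ax_a,Y_bx_b\rangle\Big|\le\frac1{1600}\sum_{a\sim b}\|x_a\|\|x_b\|\le\frac{256}{1600}\|x\|^2.$$
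Therefore $\|Tx\|^2\ge(1-0.8-0.16)\|x\|^2$, and $T$ is injective. Its range lies in the spectral subspace of $H$ for $\Omega$, which must then have dimension at least $|S|$. $\square$

**Corollary 2.3.1.** *Let $A$ be normal with non-zero eigenvalues $\lambda_1,\dots,\lambda_r$, and let $A+E$ be normal with eigenvalues $\mu_1,\dots,\mu_n$. If $k=\min\{\|EA^+\|,\|A^+E\|\}$, then there is a pairing $\pi$ such that $|\mu_{\pi(i)}-\lambda_i|\le400k|\lambda_i|$ for all $i$.*

*Proof.* If $k=\|EA^+\|$, argue as in Corollary 2.1.1, using Theorem 2.3. If $k=\|A^+E\|$, apply the first case to $A^*$ and $E^*$. $\square$

## 3 Sharpness of the main result

### 3.1 Perturbations of a matrix of rank two

A small example shows that $\gamma$ cannot be replaced by $1$. Let
$$A=\operatorname{diag}(1,2,0),\qquad A+E=\begin{bmatrix}1&1&0\\1&2&\sqrt3\\0&\sqrt3&5/2\end{bmatrix}.$$
The two non-zero columns of $EA^+$ are orthonormal, so $k=1$. A pairing with relative errors at most $1$ would need two eigenvalues of $A+E$ in $[0,4]$. However, $\det(A+E)=-1/2$ and $\det(4I-A-E)=-3/2$, so one eigenvalue is negative and another exceeds $4$.

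We now construct such examples systematically. For real diagonal $2\times2$ matrices $D,W$ and a real unit vector $v$, put
$$\Psi(v)=\|Dv\|^2+\|Wv\|^2+2\|WDv\|.$$
The last step of the next proof is a norm-preserving completion of the kind studied in [3].

**Theorem 3.1.** *Let $D=\operatorname{diag}(d_1,d_2)$ and $W=\operatorname{diag}(w_1,w_2)$ be real, with $0<w_1<w_2$ and $w_1|d_1|>w_2|d_2|$. Suppose that $\rho>\|D\|$ and that $\Psi(v)>\rho^2$ for some real unit vector $v$. Then there is a real symmetric $3\times3$ matrix $G$ with extreme eigenvalues $\pm\rho$ such that*
$$\|(GQ-QD)W^{-1}\|\le1,$$
*where $Q$ consists of the first two columns of $I_3$.*

*Proof.* By continuity we may assume that $v_1v_2\ne0$. Since $d_1\ne d_2$, the vectors $v$ and $Dv$ then form a basis of $\mathbb R^2$. Put $t=\|WDv\|>0$, and define $F$ by
$$Fv=t^{-1}W^2Dv,\qquad FDv=tv.$$
This matrix is symmetric because $\langle Fv,Dv\rangle=t=\langle v,FDv\rangle$. Moreover $(W^2-F^2)Dv=0$, and
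$$v^T(W^2-F^2)v=\|Wv\|^2-\frac{\|W^2Dv\|^2}{t^2}=\frac{v_1^2v_2^2(w_2^2-w_1^2)(w_1^2d_1^2-w_2^2d_2^2)}{t^2}>0.$$
Hence $W^2-F^2=zz^T$ for a real vector $z$, and
$$v^T\big((D+F)^2+zz^T\big)v=\Psi(v)>\rho^2.$$
As $\|D\|<\rho$, there is $\tau\in(0,1)$ for which $B=D+\tau F$ and $b=\tau z$ satisfy $\|B^2+bb^T\|=\rho^2$.

If $\|B\|=\rho$, take $G=B\oplus(\omega)$, with $\omega\in\{\rho,-\rho\}$ chosen so that both $\rho$ and $-\rho$ are eigenvalues of $G$.

If $\|B\|<\rho$, then $b^T(\rho^2I-B^2)^{-1}b=1$. In this case take
$$G=\begin{bmatrix}B&b\\b^T&\omega\end{bmatrix},\qquad\omega=-b^TB(\rho^2I-B^2)^{-1}b.$$
The blocks $\rho I\mp B$ are positive definite, and their Schur complements in $\rho I\mp G$ are
$$\rho\mp\omega-b^T(\rho I\pm B)(\rho^2I-B^2)^{-1}b=0.$$
Thus $\pm\rho$ are the extreme eigenvalues of $G$.

In both cases $R=GQ-QD$ satisfies $R^TR\le F^2+zz^T=W^2$. $\square$

**Corollary 3.1.1.** *Let $k,\kappa>0$ and $A=\operatorname{diag}(l,u,0)$ with $0<l<u$. Let $[c-\rho,c+\rho]$ be the smallest interval containing $(1\pm\kappa)l$ and $(1\pm\kappa)u$, and put*
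$$D=\operatorname{diag}(l-c,u-c),\qquad W=k\operatorname{diag}(l,u).$$
*Suppose that $l|l-c|>u|u-c|$ and that $\Psi(v)>\rho^2$ for some real unit vector $v$. Then there is a real symmetric $E$ with $\|A^+E\|\le k$ for which no pairing has all relative errors at most $\kappa$. In particular, $K(k)>\kappa$. If $\kappa<1$, then $A+E$ can be taken positive definite.*

*Proof.* Apply Theorem 3.1 with a number $\rho'$ slightly larger than $\rho$, and put $E=G+cI-A$. Then $EQ=GQ-QD$, so $\|A^+E\|\le k$. The extreme eigenvalues of $A+E$ are $c\pm\rho'$, so at most one eigenvalue lies in $[c-\rho,c+\rho]$, whereas the pairing would need two. If $\kappa<1$, then $c-\rho=(1-\kappa)l>0$, and we can keep $c-\rho'>0$. $\square$

### 3.2 The optimal bound

We next show that, for relative errors up to $1/\sqrt2$, these examples are the only obstruction to a pairing. For $0<\kappa<1$, $h>1/\kappa$ and $-1\le\xi\le1$, put $p=h-\kappa$ and $q=\kappa h-1$, and define
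$$L(\xi)=h^2+1+2h\xi,\qquad g(\xi)=p-q\xi,\qquad y(\xi)=\sqrt{p^2+q^2-2pq\xi}.$$
Here $q>0$ and $p-q=(h+1)(1-\kappa)>0$. Expanding gives
$$y^2=g^2+q^2(1-\xi^2),\qquad(1+\kappa h)^2=1+\kappa^2-2\kappa\xi+\kappa^2L+2\kappa g. \tag{8}$$

**Theorem 3.2.** *Let $0<k\le\kappa<1$. If $K(k)\le\kappa$, then*
$$k^2L(\xi)+2k\,y(\xi)\le\kappa^2L(\xi)+2\kappa\,g(\xi)\quad\text{for all }h>1/\kappa\text{ and }|\xi|\le1. \tag{9}$$
*Conversely, if $\kappa\le1/\sqrt2$ and (9) holds, then $K(k)\le\kappa$. In particular, for $k\le0.65$, $K(k)$ is the least $\kappa\in[k,1/\sqrt2]$ that satisfies (9).*

*Proof.* For the first assertion, take $l=h-1$ and $u=h+1$ in Corollary 3.1.1. Then
$$c=h+\kappa,\qquad\rho=1+\kappa h, \tag{10}$$
and $l|l-c|=p+q>p-q=u|u-c|$. For $v_1^2=(1-\xi)/2$ and $v_2^2=(1+\xi)/2$ we find
$$\Psi(v)=1+\kappa^2-2\kappa\xi+k^2L(\xi)+2k\,y(\xi). \tag{11}$$
By (8), the inequality in (9) says exactly that the right side of (11) is at most $\rho^2$. If it fails, then $K(k)>\kappa$.

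For the converse, let $\|A^+E\|\le k$, and take $H=A+E$, $Q=V_r$ and $w_i=k|\lambda_i|$. We verify (5) for the intervals $J_i=[\lambda_i-\kappa|\lambda_i|,\lambda_i+\kappa|\lambda_i|]$.

As in Theorem 2.2, we may assume that the $\lambda_i$ in the cluster $S$ are positive. If they are all equal, then (5) follows directly from (4). Otherwise, scale $A$ and $E$ so that their minimum and maximum are $h-1$ and $h+1$, with $h>1$. Then (10) holds, and
$$\lambda_i=h+x_i,\qquad d_i=x_i-\kappa,\qquad -1\le x_i\le1.$$

*Case 1: $\kappa h\le1$.* Increase the weights to $w_i=\kappa(h+x_i)$, and in (6) choose
$$z_i=\frac{1-\kappa h+w_i}{1-\kappa^2}=\frac{1+\kappa x_i}{1-\kappa^2}.$$
We drop the index $i$ and put $e=\rho-w=1-\kappa x$. Then $d^2=e^2-(1-\kappa^2)(1-x^2)$, so
$$f-\rho^2\le w\Big(\frac1z+d^2z-2e\Big)=w\Big(\frac{(ez-1)^2}z-(1+\kappa x)(1-x^2)\Big).$$
Because $\kappa^2\le1/2$, the number $ez-1=\kappa^2(1-x^2)/(1-\kappa^2)$ lies in $[0,1-x^2]$. Also $(1-\kappa^2)(1-x^2)=(1+\kappa x)^2-(x+\kappa)^2$. Hence
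$$\frac{(ez-1)^2}z\le\frac{(1-\kappa^2)(1-x^2)^2}{1+\kappa x}\le(1+\kappa x)(1-x^2).$$
Thus $f_i\le\rho^2$ for all $i\in S$, and (5) holds.

*Case 2: $\kappa h>1$.* Keep $w_i=k(h+x_i)$. Given a unit vector $v$ indexed by $S$, put
$$\xi=\sum_{i\in S}|v_i|^2x_i,\qquad t=k\,y(\xi)\ge k(p-q).$$
With $z_i=w_i/t$ in (6), we have $f_i=f(x_i)$, where
$$f(x)=(x-\kappa)^2+k^2(h+x)^2+t+\frac{k^2}t(h+x)^2(x-\kappa)^2.$$
We compare $f$ with the affine function
$$\ell(x)=1+\kappa^2-2\kappa x+k^2L(x)+t+\frac{k^2}t\,y(x)^2.$$
Using $(h+x)(x-\kappa)=x^2-1+px-q$, we obtain
$$\ell(x)-f(x)=(1-x^2)\frac{k^2}t\Big[\frac{(1+k^2)t}{k^2}+(x+p)^2-1-2q\Big].$$
Since $(1+k^2)t/k^2\ge2t/k\ge2(p-q)$, the bracket is at least
$$3-2\kappa-2\eta h+(x+p)^2,\qquad\eta=2\kappa-1.$$
This is positive if $\eta\le0$. If $\eta>0$, then for $x\ge-1$ we have
$$(x+p)^2\ge2\eta(x+p)-\eta^2\ge2\eta(h-\kappa-1)-\eta^2,$$
so the bracket is at least $3-2\kappa-2\eta(\kappa+1)-\eta^2=4-8\kappa^2\ge0$. Therefore $f\le\ell$ on $[-1,1]$, and (6) gives
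$$\|(H-cI)Q_Sv\|^2\le\sum_{i\in S}|v_i|^2\ell(x_i)=\ell(\xi).$$
By the choice of $t$, the number $\ell(\xi)$ is the right side of (11), which is at most $\rho^2$ by (9). This proves (5).

Finally, the scalar example $A=1$, $E=k$ shows that $K(k)\ge k$. For $k\le0.65$, Corollary 2.1.1 gives $K(k)\le0.65\gamma<1/\sqrt2$. The last assertion follows. $\square$

We can now quantify how far $K(k)$ lies above $k$.

**Theorem 3.3.** *We have $K(k)>k$ for every $k>0$, and*
$$K(k)=k+\frac{71-17\sqrt{17}}{16}\,k^3+O(k^4)\qquad\text{as }k\to0.$$
*Moreover, $\sup_{k>0}K(k)/k>1.076$. Hence the best constants in Theorem 2.1 and Corollary 2.1.1 both lie between $1.076$ and $1.087$.*

*Proof.* If $\kappa=k<1$, then (9) fails at $\xi=0$, because $y(0)>g(0)$ by (8). If $\kappa=k\ge1$, use Corollary 3.1.1 with $l=1$ and $u=2$. Here $c=2$, $\rho=2k$ and
$$\Psi(v)=4k^2+2k|v_1|+(1-3k^2)v_1^2,$$
which exceeds $\rho^2$ for small $v_1\ne0$. Thus $K(k)>k$ in both cases.

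Next, use Corollary 3.1.1 with $l=0.46$, $u=1$, $\kappa=1$, $k=0.9293$ and $v=(0.6,0.8)^T$. Then $c=\rho=1$ and
$$\Psi(v)=0.104976+0.716176\,k^2+0.29808\,k>1.0004.$$
Hence $K(k)/k>1/0.9293>1.076$ for this $k$.

For the expansion, we use (8) to rewrite the inequality in (9) as
$$\kappa-k\ge\frac{2kq^2(1-\xi^2)}{(y+g)\big(2g+(\kappa+k)L\big)}. \tag{12}$$
Let $\kappa=k+bk^3$ with $0\le b\le1$, and put $s=1/(\kappa h)$, which ranges over $(0,1)$. Then $q/h=\kappa(1-s)$. Each of $g/h$, $y/h$ and $L/h^2$ equals $1+O(k)$, uniformly in $s$, $\xi$ and $b$. The right side of (12) is therefore
$$k^3\,\frac{s(1-s)^2(1-\xi^2)}{2(1+s)}\,\big(1+O(k)\big),$$
again uniformly. The fraction is largest when $\xi=0$ and $2s^2+3s=1$, that is, when $s=(\sqrt{17}-3)/4$. Its maximum is
$$b_0=\frac{71-17\sqrt{17}}{16}\approx0.0567.$$
So there is a constant $C$ such that, for all small $k$, (9) holds when $b=b_0+Ck$ and fails when $b=b_0-Ck$. Theorem 3.2 completes the proof. $\square$

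**Remark.** The loss in the constant is caused by the interaction of two blocks of the perturbation. If $M=Q^*HQ$ in Theorem 2.1, then $F=0$ in its proof, and (6) holds with $f_i=d_i^2+w_i^2\le(|d_i|+w_i)^2$. The constant $1$ is then valid for arbitrary weights. If instead $E$ leaves the range of $A$ invariant and $k\le1$, the non-singular theorem [4] gives the bound $k$. Theorem 3.3 shows that the two kinds of perturbation together cost strictly more than $k$, but only by a term of third order when $k$ is small.

## 4 One-to-one relative bounds for singular values

For an $m\times n$ matrix $A$ of rank $r$, [12, Theorem 4.1] bounds $\sigma_i(A+E)$ from below and $\sigma_{m+n-2r+i}(A+E)$ from above in terms of $\sigma_i(A)$. We use the same passage to Jordan–Wielandt matrices to obtain two-sided bounds on individual singular values. By taking adjoints we may assume that $m\ge n$.

**Theorem 4.1.** *Let $A$ and $E$ be $m\times n$ with $m\ge n$ and $\operatorname{rank}A=r$. Let $k>0$ satisfy $\max\{\|A^+E\|,\|EA^+\|\}\le k$. Then there is a pairing $\pi$ such that*
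$$|\sigma_{\pi(i)}(A+E)-\sigma_i(A)|\le K(k)\,\sigma_i(A)\le\gamma k\,\sigma_i(A),\qquad i=1,\dots,r.$$
*For $k\le0.65$, the factor $K(k)$ cannot be reduced.*

*Proof.* Let
$$\tilde A=\begin{bmatrix}0&A\\A^*&0\end{bmatrix},\qquad\tilde E=\begin{bmatrix}0&E\\E^*&0\end{bmatrix}.$$
Then $\tilde E\tilde A^+=EA^+\oplus(A^+E)^*$ has norm at most $k$. The positive eigenvalues of $\tilde A$ and $\tilde A+\tilde E$ are the non-zero singular values of $A$ and $A+E$ respectively. If $K(k)<1$, the pairing in (2) sends positive eigenvalues to positive eigenvalues, which proves the bound.

If $K(k)\ge1$, take $\pi(i)=n-r+i$. Every $x$ in the span of the right singular vectors of $A$ with indices $i,\dots,r$ satisfies $x=A^+Ax$. Hence
$$\|(A+E)x\|\le(1+k)\|Ax\|\le(1+k)\sigma_i(A)\|x\|.$$
This subspace has dimension $r-i+1$, so $0\le\sigma_{n-r+i}(A+E)\le(1+k)\sigma_i(A)$. The relative error is then at most $\max\{1,k\}\le K(k)$.

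For sharpness, let $k\le0.65$ and $k\le\kappa<K(k)$; such $\kappa$ exist by Theorem 3.3. By Theorem 3.2, condition (9) fails. As in the first part of its proof, Corollary 3.1.1 then gives real symmetric $A$ and $E$ with $\|A^+E\|=\|EA^+\|\le k$ for which no pairing has all relative errors at most $\kappa$. In this example $A$ is positive semi-definite and $A+E$ can be taken positive definite, so their eigenvalues are their singular values. $\square$

**Remark.** Both norms are needed in Theorem 4.1. For $A=[\,1\ \ 0\,]^T$ and $E=[\,0\ \ t\,]^T$ we have $A^+E=0$, while the only singular value of $A+E$ is $\sqrt{1+t^2}$. The transposed example shows that $\|EA^+\|$ alone does not suffice either.
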